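\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\Kf}{\mathrm{Kf}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{Resistance distances in random subgraphs\\ and percolation on uniformly transient graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a finite graph in which all effective resistances are at most $R$, and keep each edge independently with probability $p$. Suppose that $R(1-p)/p$ is below an absolute constant. We show that the effective conductance between two given nodes is then $p$ times its original value, up to a mean relative error of order $\sqrt{R(1-p)/p}$. The Kirchhoff index is divided by $p$ with the same accuracy, once a set of nodes whose expected proportion is of that order is left out of the sum. The bounds do not involve the number of nodes, the degrees or the spectral gap. For infinite, locally finite graphs in which all resistances to infinity are at most $R$, we deduce that Bernoulli percolation has a transient infinite cluster whenever $p/(1-p)$ exceeds an absolute constant times $R$. This dependence on $R$ is optimal up to the constant, for small and for large $R$. The proofs compare percolation, one edge at a time, with the spherical model of a ferromagnet.

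\vspace{3mm}\noindent
Keywords: Resistance distance, Kirchhoff index, random subgraphs, percolation, uniform transience, spherical model, synchronization, Cram\'er-Rao bounds.
\end{abstract}

\section{Introduction}

Let $G$ be a finite connected graph on $n\geq 2$ nodes, possibly with parallel edges, and regard each edge as a unit resistor. The effective conductance between two distinct nodes $u$ and $v$ is
\begin{equation}\label{eq:cond}
\cond_G(u,v)=\min\Big\{\sum_{\text{edges } ij}(y_i-y_j)^2 \;:\; y_u=1,\ y_v=0\Big\}.
\end{equation}
Its reciprocal $\dist_G(u,v)$ is a metric, the \emph{resistance distance}~\cite{KR}. We are concerned with the sum and with the maximum of these distances,
\[
\Kf(G)=\sum_{u<v}\dist_G(u,v),\qquad R=\max_{u,v}\dist_G(u,v),
\]
known as the \emph{Kirchhoff index} and the \emph{resistance diameter} of $G$.

These quantities govern \emph{synchronization}, the estimation of group elements attached to the nodes from noisy comparisons along the edges. Suppose for instance that the unknowns are positions in $\mathbb{R}^d$, and that each edge reports the difference of two positions with an independent Gaussian error of covariance $\Sigma$. The best unbiased estimator of the position of $u$ relative to $v$ has mean squared error $\trace(\Sigma)\,\dist_G(u,v)$~\cite{BH}. The Cram\'er-Rao bounds for rotations have the same form in the small-error regime~\cite{BSAB}.

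With this motivation, Boumal and Cheng~\cite{BC} showed that the Kirchhoff index of an Erd\H{o}s-R\'enyi graph concentrates near $n/p$ when $np\gg\log^6 n$. Thus, acquiring a random fraction $p$ of all pairwise measurements multiplies the variance by about $1/p$. In applications, however, most pairs often cannot be measured at all. Distance or visibility dictates a graph $G$ of feasible measurements, and one obtains a random subgraph $G_p$ of it, by design or because measurements are lost. We ask for which $G$ and $p$ the $1/p$ rule survives.

For the complete graph, resistances are understood at lower densities too~\cite{GK,Syl}. For a general graph, the standard tool is matrix concentration~\cite{SS,Tropp}. It controls all resistances at once, provided $p$ is much larger than $\log n$ times the largest effective resistance across an edge. A statement about all nodes at once cannot avoid the logarithm, because it has to exclude isolated nodes. This approach therefore gives no information on large networks with a bounded number of measurements per node.

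Without the logarithm, the question belongs to percolation theory, and even connectivity is delicate. For infinite graphs, the counterpart of a bound on $R$ is \emph{uniform transience}: the resistances from the nodes to infinity are bounded. Duminil-Copin, Goswami, Raoufi, Severo and Yadin~\cite{DGRSY} proved that the critical probability $p_c$ is less than 1 for graphs of bounded degree and isoperimetric dimension above four. Easo, Severo and Tassion~\cite{EST} then proved $p_c<1$ for all uniformly transient graphs, by counting cutsets. This is the result closest to ours. It produces an infinite cluster, but does not bound its resistance. Transience of clusters has been established for lattices~\cite{GKZ,BPP}, trees~\cite{Lyons}, wedges~\cite{ABBP} and, for $p$ near 1, transient transitive graphs~\cite{Hut}. Each of these proofs uses further structure of the graph.

We show that the single condition $p/(1-p)\gg R$ implies the $1/p$ rule for any given pair of nodes, with probability close to 1, on every graph. The same estimate gives a transient cluster on every uniformly transient graph for $p$ near 1. It also bounds $p_c$ by a constant multiple of the largest resistance to infinity. We know of no earlier proof of these statements in this generality.

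\section{Contribution}

Fix $0<p<1$ and let $G_p$ be obtained from $G$ by keeping each edge independently with probability $p$. Nodes in different components of $G_p$ are at distance $\infty$ and have conductance 0.

The natural plan is to randomize the edges one after the other and to follow the resistances. It meets an obstacle: somewhere in a large graph an edge will have become a bridge, and deleting it does unbounded damage. We follow instead a bounded quantity, which behaves like a resistance where the graph is well connected and like a connection probability where it is not.

Let $c=(c_{uv})$ be symmetric nonnegative weights on the pairs of distinct nodes, and let $\dist_c$ be the resistance distance when these weights are used as conductances. Define
\begin{equation}\label{eq:X}
X(c)=\arg\max\Big\{\log\det X+\sum_{u\neq v}c_{uv}X_{uv}\;:\; X\succ 0,\ X_{uu}=1 \text{ for all } u\Big\}.
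\end{equation}
This is the correlation matrix of the spherical model of Berlin and Kac~\cite{BK}, in the version with one constraint per node~\cite{Knops}. Its connection with transience is familiar in physics~\cite{CF}. We need the following quantitative form.

\begin{lemma}\label{lem:res}
For distinct nodes $x$ and $o$, it holds that $X_{xo}(c)\leq(1+\dist_c(x,o))^{-1/2}$. If $\dist_c(u,o)\leq\rho<1$ for all $u$, then also
\[
X_{xo}(c)\geq\Big(1+\frac{\dist_c(x,o)}{1-\rho}\Big)^{-1/2}.
\]
\end{lemma}

The next lemma is the heart of the paper. As far as $X$ is concerned, a resistor of value $T$ that is present with probability $p$ is at least as good as a reliable resistor of value $(T+C_0(1-p))/p$, whatever the rest of the network may be.

\begin{lemma}\label{lem:edge}
There is an absolute constant $C_0\geq1$ with the following property. Fix weights $c$, nodes $x\neq o$ and nodes $a\neq b$. Let $f(s)$ be the value of $X_{xo}$ after $s\geq0$ is added to the weight of $\{a,b\}$. Then, for all $T>0$ and $0<p<1$,
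\[
p\,f(1/T)+(1-p)\,f(0)\;\geq\; f\Big(\frac{p}{T+C_0(1-p)}\Big).
\]
\end{lemma}

The idea of trading one parameter of a model for another goes back to Aizenman and Grimmett~\cite{AG}, and an interpolation between a Gaussian field and Bernoulli percolation is the main idea of~\cite{DGRSY}. The difference here is that the field~\eqref{eq:X} is readjusted to unit variance after each step. This makes an exchange possible at a single edge, with a universal constant.

Our only hypothesis is the following.

\begin{assumption}\label{assu}
$\varepsilon:=\sqrt{C_0\,R\,(1-p)/p}\;<\;1$.
\end{assumption}

\begin{theorem}[Expectation]\label{thm:exp}
Under Assumption~\ref{assu}, for all distinct nodes $u$ and $v$,
\[
(1-\varepsilon)^2\,p\,\cond_G(u,v)\;\leq\;\E\,\cond_{G_p}(u,v)\;\leq\;p\,\cond_G(u,v).
\]
Moreover, $u$ and $v$ are connected in $G_p$ with probability at least $\sqrt{1-\varepsilon^2}$.
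\end{theorem}

Assumption~\ref{assu} allows $G_p$ to be disconnected with high probability, in which case $\Kf(G_p)=\infty$. Some nodes must therefore be set aside. Fix any node $o$ and let
\[
S=\{u:\dist_{G_p}(u,o)\leq 2R/p\},\qquad \Kf_S(G_p)=\sum_{u<v,\ u,v\in S}\dist_{G_p}(u,v).
\]

\begin{theorem}[Fluctuation]\label{thm:fluc}
Under Assumption~\ref{assu}, for all distinct nodes $u$ and $v$,
\begin{equation}\label{eq:fluc}
\E\left|\frac{\cond_{G_p}(u,v)}{p\,\cond_G(u,v)}-1\right|\leq3\varepsilon.
\end{equation}
If $\varepsilon\leq1/10$, then furthermore
\[
\E|S|\geq(1-6\varepsilon)\,n\qquad\text{and}\qquad\E\left|\frac{p\,\Kf_S(G_p)}{\Kf(G)}-1\right|\leq40\varepsilon.
\]
\end{theorem}

As the accuracy does not depend on $n$, we may pass to infinite graphs. There, $\cond_G(u,\infty)$ denotes the infimum of the energy in~\eqref{eq:cond} over finitely supported $y$ with $y_u=1$. It is positive exactly when the component of $u$ is infinite and transient for the simple random walk.

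\begin{theorem}[Percolation]\label{thm:perc}
Let $G$ be infinite, connected and locally finite, and suppose that $R:=\sup_u 1/\cond_G(u,\infty)$ is finite. If Assumption~\ref{assu} holds with this $R$, then for every node $u$,
\[
\E\,\cond_{G_p}(u,\infty)\geq(1-\varepsilon)^2\,p\,\cond_G(u,\infty),
\]
and almost surely $G_p$ has a transient infinite component. In particular,
\[
p_c(G)\leq\frac{C_0R}{1+C_0R}.
\]
\end{theorem}

Three examples indicate the range and the sharpness of these bounds.

\begin{example}[complete graph]
Here $R=2/n$, so that $\varepsilon\to0$ as soon as $np\to\infty$. If $np$ stays bounded, a given node is isolated with probability bounded away from zero. The order of~\eqref{eq:fluc} is also correct. Indeed, setting $y=1/2$ outside $\{u,v\}$ in~\eqref{eq:cond} bounds $\cond_{G_p}(u,v)$ from above by a sum of independent variables with mean $p\,\cond_G(u,v)$. When $np(1-p)\to\infty$, this sum is asymptotically normal, with relative standard deviation of order $\varepsilon$.
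\end{example}

\begin{example}[no spectral gap]
Let $G$ be a three-dimensional cubic grid in which neighbors are joined by $k$ parallel edges, together with an arbitrary set of further edges. Then $R=\mathcal{O}(1/k)$, uniformly in the side length~\cite{CRRST}. Theorem~\ref{thm:fluc} applies once $pk$ exceeds a constant, with relative error $\mathcal{O}(1/\sqrt{pk})$.
\end{example}

\begin{example}[trees]
The $d$-regular tree, $d\geq3$, has $R=(d-1)/(d(d-2))$ and $p_c=1/(d-1)$. The 3-regular tree with each edge replaced by a path of length $k$ has $R$ of order $k$ and $p_c=2^{-1/k}$. In both families, $p_c/(1-p_c)$ is of order $R$. Hence, the threshold in Theorem~\ref{thm:perc} is optimal up to the constant, both as $R\to0$ and as $R\to\infty$.
\end{example}

For synchronization of translations with Gaussian noise, the conclusion is that uniform sampling works on any graph of feasible measurements for which $\varepsilon$ is small. With probability close to 1, all but a small fraction of the nodes can be located relative to one another, with a total variance about $1/p$ times that of the full experiment. For rotations, our results describe the Cram\'er-Rao bound only. They do not show that it can be attained, as is known for Erd\H{o}s-R\'enyi graphs with Gaussian noise~\cite{GZ}.

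Three further limits should be kept in mind. The condition is sharp as a function of $R$, but it is not necessary for each individual graph. For the complete graph with $np\gg\log^6n$, the estimates of~\cite{BC} are finer than ours and need no restriction to $S$. Finally, our proof gives a very large $C_0$, which we have not tried to reduce.

The following sections prove the two lemmas and then the three theorems.

\paragraph{Further notation}
Vectors are indexed by the nodes, and $e_u$ is the $u$th basis vector. Products, quotients, squares and positive parts of vectors are taken entrywise, as are the inequalities $\leq$ and $\geq$. For a matrix $Z$, we write $Z_u$ for its $u$th column. Inside a sum over unordered pairs $\{i,j\}$, we write $\nabla y=y_i-y_j$.

\section{Proof of Lemma~\ref{lem:res} about correlations and resistances}\label{sec:res}

The objective in~\eqref{eq:X} has a negative definite Hessian and tends to $-\infty$ at the boundary of its bounded convex domain. The maximizer is therefore unique and, by the implicit function theorem, smooth in $c$. The optimality condition says that $H=X^{-1}$ satisfies
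\[
H_{uv}=-c_{uv}\qquad(u\neq v).
\]
Effective conductances are also continuous in $c$. It thus suffices to prove Lemmas~\ref{lem:res} and~\ref{lem:edge} when all weights are positive, which we assume in this section and the next.

A positive definite matrix with negative off-diagonal entries has an entrywise positive inverse. This applies to $H$ and to its principal submatrices. Now $X-X_wX_w^\top$ is the inverse of $H$ with row and column $w$ removed, padded with zeros. Hence
\begin{equation}\label{eq:tri}
0<X_{uw}X_{wv}\leq X_{uv}\leq1\qquad\text{for all }u,v,w.
\end{equation}
Similarly, the inverse of the $2\times2$ block of $X$ on $\{a,b\}$ is a Schur complement of $H$, whose off-diagonal entry is at most $-c_{ab}$. Hence
\begin{equation}\label{eq:two}
X_{ab}^{-1}-X_{ab}\leq 1/c_{ab}.
\end{equation}

Let $m=X_o$, so that $m_o=1$ and $Hm=e_o$. For a symmetric matrix $W$, put $\tilde W_{ij}=W_{ij}m_im_j$ and
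\begin{equation}\label{eq:EW}
\calE_W(y,z)=\sum_{\{i,j\}}\tilde W_{ij}\,\nabla y\,\nabla z=\inner{yzm}{Wm}-\inner{ym}{W(zm)}.
\end{equation}
This form does not depend on the diagonal of $W$. We abbreviate $\calE_W(y)=\calE_W(y,y)$ and $\calE=\calE_c$. Taking $W=-H$ gives
\begin{equation}\label{eq:E}
\calE(y,z)=\inner{ym}{H(zm)}-y_oz_o.
\end{equation}
For each node $u$, define the vector $g^u=X_u/m-m_u$, which vanishes at $o$. By~\eqref{eq:E},
\begin{equation}\label{eq:green}
\calE(y,g^u)=m_u(y_u-y_o)\ \text{ for all }y,\qquad\calE(g^u)=m_ug^u_u=1-m_u^2.
\end{equation}
So $g^u/m_u$ is the voltage of a unit current from $u$ to $o$ in the network with conductances $\tilde c$. Evaluating it at $u$ yields
\[
m_u^{-2}=1+\dist_{\tilde c}(u,o).
\]

Since $\tilde c\leq c$, Rayleigh monotonicity gives $m_x^{-2}\geq1+\dist_c(x,o)$, which is the first claim. For the second, let $N=\max_um_u^{-2}$. Then $\tilde c\geq c/N$, so that $m_u^{-2}\leq1+N\dist_c(u,o)$ for all $u$. Maximizing over $u$ gives $N\leq1/(1-\rho)$, and the case $u=x$ concludes.

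\section{Proof of Lemma~\ref{lem:edge} about a single edge}

We will show that the derivatives of $X_{xo}$ with respect to $c_{ab}$ satisfy
\begin{align}
X_{xo}'&\geq0,\label{eq:d1}\\
X_{xo}''&\geq-\big(2c_{ab}^{-1}+54c_{ab}^{-3/2}\big)X_{xo}'\qquad\text{if }c_{ab}\geq1,\label{eq:heavy}\\
X_{xo}''&\geq-1702\,X_{xo}'\qquad\text{for all }c_{ab}.\label{eq:any}
\end{align}
The lemma then follows by integration. The pairs $\{a,b\}$ and $\{x,o\}$ are allowed to overlap. We use three identities, valid on each pair $\{i,j\}$ and checked by expansion:
\begin{align}
\nabla(yg)\nabla h&=\nabla y\,\nabla(gh)+\nabla(yh)\nabla g-(h_i+h_j)\nabla y\,\nabla g,\label{eq:L1}\\
\nabla(g^2h)\nabla h&=(\nabla(gh))^2-h_ih_j(\nabla g)^2,\label{eq:L2}\\
(h_i+h_j)\nabla(gh)&=\nabla(gh^2)+h_ih_j\nabla g.\label{eq:L3}
\end{align}

\paragraph{The first derivative.}
Let $J=e_ae_b^\top+e_be_a^\top$, and let $\Lambda=\diag(\lambda)$ be the derivative of the diagonal of $H$ with respect to $c_{ab}$. Then
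\begin{equation}\label{eq:B}
B:=X'=X(J-\Lambda)X,\qquad\sum_u\lambda_uX_u^2=2X_aX_b.
\end{equation}
The second equation expresses that $B$ has zero diagonal. Let $B^*$ and $\lambda^*$ be the same objects for the pair $\{x,o\}$. In particular, $\sum_u\lambda_u^*X_u^2=2X_xm$.

For a vector $h$ with $h_o=0$, define
\begin{equation}\label{eq:D}
(Dh)_u=\tfrac12\,\calE\big((X_u/m)^2,h\big)=\tfrac12\,\calE\big((g^u)^2,h\big)+m_u^2h_u.
\end{equation}
The second expression comes from~\eqref{eq:green}. Apply~\eqref{eq:L1} with $y=g=g^u$ and use~\eqref{eq:green} again to obtain
\begin{equation}\label{eq:K}
(Dh)_u=h_u-\sum_iK_{ui}h_i,\qquad K_{ui}=\frac12\sum_j\tilde c_{ij}(g^u_i-g^u_j)^2,\qquad\sum_iK_{ui}=1-m_u^2.
\end{equation}
On the other hand, the first expression in~\eqref{eq:D} gives $(Dh)_o=0$ and
\begin{equation}\label{eq:adj}
\sum_u\lambda_u^*(Dh)_u=\calE(X_x/m,h)=m_xh_x.
\end{equation}
On the nodes other than $o$, this reads $\lambda^{*\top}(I-K)=m_xe_x^\top$. As $K$ is nonnegative with row sums below 1, its Neumann series shows that $\lambda_u^*\geq0$ for $u\neq o$. Exchanging the roles of $x$ and $o$ gives $\lambda_o^*\geq0$ as well.

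Consider the linear functional $\ell(Z)=Z_{xo}+Z_{ox}-\sum_u\lambda_u^*Z_{uu}$, which is invariant under transposition. For all $i$ and $j$,
\begin{equation}\label{eq:rep}
\ell(X_iX_j^\top)=B^*_{ij}=\frac12\sum_u\lambda_u^*\,\frac{(m_jX_{ui}-m_iX_{uj})^2}{m_im_j}=\frac12\sum_u\lambda_u^*\,m_im_j(g^u_i-g^u_j)^2.
\end{equation}
To check the middle equality, expand the square and use $\sum_u\lambda^*_uX_{ui}^2=2X_{xi}m_i$. Consequently, for symmetric $W$,
\begin{equation}\label{eq:ell}
\ell(XWX)=\sum_u\lambda_u^*\,\calE_W(g^u).
\end{equation}
This vanishes for diagonal $W$.

By~\eqref{eq:rep}, $B^*\geq0$. The pair $\{x,o\}$ was arbitrary, so also $\lambda\geq0$ and $B\geq0$, which proves~\eqref{eq:d1}. Applying $\ell$ to~\eqref{eq:B} gives
\begin{equation}\label{eq:beta}
\beta:=X'_{xo}=B^*_{ab}=\frac12\sum_u\lambda_u^*v_u,\qquad v_u:=\frac{(m_bX_{ua}-m_aX_{ub})^2}{m_am_b}.
\end{equation}
Finally, $X''=2BHB-XH''X$, where $H''$ is diagonal and $X''$ has zero diagonal. Applying $\ell$ once more,
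\begin{equation}\label{eq:second}
X''_{xo}=\ell(BHB).
\end{equation}

\paragraph{A quadratic estimate.}
Both bounds on~\eqref{eq:second} rest on the following.

\begin{lemma}\label{lem:quad}
Let $F\geq0$ be symmetric, and let $Z=X(F-\Lambda)X$ and $\eta=Z_o/m$. Suppose that
\begin{itemize}
\item[(i)] $Z_{uu}\leq0$ for all $u$,
\item[(ii)] $\eta_o=0$ and $0\leq\eta\leq\tau$,
\item[(iii)] $\calE_F(y)\leq\kappa\,\calE(y)$ whenever $y_o=0$.
\end{itemize}
Then $\ell(ZHZ)\geq-(\sqrt\kappa+3\sqrt\tau)^2\,\ell(XFX)$.
\end{lemma}

\begin{proof}
Put $M=F-\Lambda$ and $W=MXM$, so that $ZHZ=XWX$. Since $XMm=\eta m$, equations~\eqref{eq:EW} and~\eqref{eq:E} give, for all $y$ and $z$,
\begin{equation}\label{eq:M}
\inner{ym}{M(zm)}=\calE(yz,\eta)-\calE_F(y,z).
\end{equation}
For each node $u$, let
\[
w_u=\calE_F(g^u),\qquad V_u=\sum_iK_{ui}(\eta_i-\eta_u)^2.
\]
By~\eqref{eq:ell}, $\omega:=\ell(XFX)=\sum_u\lambda_u^*w_u$.

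We first bound the $V_u$ on average. Taking $y=z=X_u/m$ in~\eqref{eq:M} shows that $2(D\eta)_u=w_u+Z_{uu}\leq w_u$. From~\eqref{eq:K},
\[
(D(\eta^2))_u=2\eta_u(D\eta)_u-V_u-m_u^2\eta_u^2.
\]
The sum of the left-hand side against $\lambda^*$ is nonnegative by~\eqref{eq:adj}. Therefore
\begin{equation}\label{eq:sum}
\sum_u\lambda_u^*\big(V_u+m_u^2\eta_u^2\big)\;\leq\;P:=2\sum_u\lambda_u^*\eta_u(D\eta)_u\;\leq\;\tau\omega.
\end{equation}

Next we compute $\calE_W(g^u)$ for a fixed $u$. Write $g=g^u$ and $\xi=\eta-\eta_u$, so that $\xi_u=0$. With $q=M(gm)$, equation~\eqref{eq:EW} reads
\[
\calE_W(g)=\inner{g^2m}{M(\eta m)}-\inner{q}{Xq}.
\]
By~\eqref{eq:M} and~\eqref{eq:D}, the first term equals
\begin{equation}\label{eq:t1}
\calE(g^2\xi,\xi)+2\eta_u(D\eta)_u-2m_u^2\eta_u^2-\calE_F(g^2,\xi).
\end{equation}
For the second term, equip the space $\{y:y_o=0\}$ with the inner product $\calE$, and let $\|\cdot\|_*$ be the dual norm. Recall that $X-mm^\top$ inverts $H$ away from $o$. Hence $\inner{q}{Xq}$ is the sum of $\inner{m}{q}^2=m_u^2\eta_u^2$ and the squared dual norm of $y\mapsto\inner{ym}{q}$. For $y_o=0$ we have $\calE(y\xi,g)=0$ by~\eqref{eq:green}, so~\eqref{eq:M} and~\eqref{eq:L1} give
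\[
\inner{ym}{q}=\calE(y,g\xi)-\calA_u(y),\qquad\calA_u(y):=\sum_{\{i,j\}}\tilde c_{ij}(\xi_i+\xi_j)\nabla y\,\nabla g+\calE_F(y,g).
\]
It follows that
\begin{equation}\label{eq:t2}
\inner{q}{Xq}=m_u^2\eta_u^2+\calE(g\xi)-2\calA_u(g\xi)+\|\calA_u\|_*^2.
\end{equation}
By~\eqref{eq:L3} and $\calE(g\xi^2,g)=0$, we have $\calA_u(g\xi)=\sum\tilde c_{ij}\xi_i\xi_j(\nabla g)^2+\calE_F(g\xi,g)$. Subtract~\eqref{eq:t2} from~\eqref{eq:t1}. Using~\eqref{eq:L2} on the terms in $\calE$, and~\eqref{eq:L1} with $y=g$ on the terms in $\calE_F$, we find
\[
\calE_W(g)=\sum_{\{i,j\}}\big[\tilde c_{ij}\xi_i\xi_j+\tilde F_{ij}(\xi_i+\xi_j)\big](\nabla g)^2+2\eta_u(D\eta)_u-3m_u^2\eta_u^2-\|\calA_u\|_*^2.
\]

Since $V_u=\frac12\sum\tilde c_{ij}(\xi_i^2+\xi_j^2)(\nabla g)^2$, the sum over pairs is at least $-V_u-2\tau w_u$. By Cauchy-Schwarz and (iii), $\|\calA_u\|_*\leq2\sqrt{V_u}+\sqrt{\kappa w_u}$. Now sum against $\lambda^*$. Equations~\eqref{eq:ell} and~\eqref{eq:sum}, with Minkowski's inequality, yield
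\[
\ell(ZHZ)\geq-2\tau\omega+P-3P-\big(2\sqrt P+\sqrt{\kappa\omega}\big)^2\geq-\big[4\tau+(2\sqrt\tau+\sqrt\kappa)^2\big]\omega.
\]
The bracket is at most $(\sqrt\kappa+3\sqrt\tau)^2$.
\end{proof}

\paragraph{Edges of large weight.}
Let $c_{ab}\geq1$. We apply Lemma~\ref{lem:quad} with $F=J$, $Z=B$ and $\kappa=1/c_{ab}$. Only an upper bound on $\eta=B_o/m$ is missing. For $u\notin\{a,b,o\}$,
\[
\sum_j\tilde c_{uj}(\eta_u-\eta_j)=m_u(HB_o)_u=-\lambda_um_u^2\leq0.
\]
By the maximum principle, $\eta$ attains its maximum on $\{a,b,o\}$.

Let $t=X_{ab}$, which is at least $1/2$ by~\eqref{eq:two}. We may write $v_u=X_{ua}X_{ub}(\alpha-1/\alpha)^2$ with $\alpha=(m_bX_{ua}/(m_aX_{ub}))^{1/2}$. By~\eqref{eq:tri}, $t\leq\alpha\leq1/t$ and $X_{ub}\leq X_{ua}/t$. Together with~\eqref{eq:two}, this gives $v_u\leq2X_{ua}^2/c_{ab}^2$.

If $a\neq o$, use~\eqref{eq:beta} with $a$ in the role of $x$. The corresponding $\lambda^*$ satisfies $\sum_u\lambda_u^*X_{ua}^2=2m_a$, so that $\eta_a\leq2/c_{ab}^2$. The same argument applies to $b$, and $\eta_o=0$. We may thus take $\tau=2/c_{ab}^2$. As $\ell(XJX)=2\beta$, we obtain
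\[
X''_{xo}\geq-2\big(c_{ab}^{-1/2}+3\sqrt2\,c_{ab}^{-1}\big)^2\beta,
\]
which implies~\eqref{eq:heavy}.

\paragraph{Edges of any weight.}
Label the ends so that $m_a\leq m_b$. When $m_a$ is much smaller than $m_b$, the vector $B_o/m$ can be large near $a$. We remove that part of $B$ before using Lemma~\ref{lem:quad}.

From $B\geq0$, $\lambda\geq0$, \eqref{eq:B} and~\eqref{eq:tri}, we have
\begin{equation}\label{eq:pot}
X\Lambda X_a\leq2X_b,\qquad X\Lambda X_b\leq2X_a,\qquad B_b\leq2X_a,\qquad B_o\leq m_bX_a+m_aX_b.
\end{equation}
Applied to the positive vector $X_a+X_b$, the first two bounds show that the nonnegative matrix $X\Lambda$ has spectral radius at most 2. That is, $\Lambda\preceq2H$. Define
\[
\varphi=\Big(\frac{B_o-3m}{m_b}-X\Lambda X_a\Big)_+,\qquad\mu=e_a-H\varphi,\qquad U=\{u:\varphi_u>0\}.
\]

For $u\in U$, we have $m_bX_{ua}+m_aX_{ub}\geq B_{uo}>3m_u$, while $m_u\geq m_bX_{ub}\geq m_aX_{ub}$. It follows that
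\[
X_{ua}>2X_{ub},\qquad\varphi_u\leq X_{ua},\qquad v_u\geq X_{ua}^2/4\qquad(u\in U).
\]
In particular $b\notin U$. Also $o\notin U$, because $B_{oo}=0$. By~\eqref{eq:beta},
\begin{equation}\label{eq:U}
\sum_{u\in U}\lambda_u^*X_{ua}^2\leq8\beta.
\end{equation}

Since $H$ has negative off-diagonal entries, $(H\varphi)_u\leq0$ outside $U$. For the same reason, on $U$ the vector $H\varphi$ is at most
\[
H\Big(\frac{B_o-3m}{m_b}-X\Lambda X_a\Big)=e_a+\frac{m_ae_b-\Lambda m-3e_o}{m_b}-\Lambda X_a.
\]
As $b\notin U$, these two facts give $\mu\geq\Lambda\varphi\geq0$.

Next, $\varphi=X(e_a-\mu)$. Computing $\ell(\varphi X_b^\top)$ once from~\eqref{eq:rep} and once from the definition of $\ell$, and then using~\eqref{eq:U},
\[
\beta-\sum_i\mu_iB^*_{ib}=\ell(\varphi X_b^\top)\geq-\sum_u\lambda_u^*\varphi_uX_{ub}\geq-4\beta.
\]
Thus
\begin{equation}\label{eq:mu}
\sum_i\mu_iB^*_{ib}\leq5\beta.
\end{equation}

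We now split $B=Z+Y$, where
\[
Y=\varphi X_b^\top+X_b\varphi^\top,\qquad Z=X(F-\Lambda)X,\qquad F=\mu e_b^\top+e_b\mu^\top.
\]
Let us check the hypotheses of Lemma~\ref{lem:quad}. For (i), $Z_{uu}=-2\varphi_uX_{ub}\leq0$. For (ii),
\[
Z_o=B_o-m_b\varphi=\min\big(B_o,\ 3m+m_bX\Lambda X_a\big).
\]
This vanishes at $o$, and lies between $0$ and $5m$ by~\eqref{eq:pot} and~\eqref{eq:tri}. So $\tau=5$.

For (iii), let $k=m+Z_o$. Then $m\leq k\leq6m$ and $Hk=e_o+(F-\Lambda)m\geq m_b\mu-\Lambda m$. For any vector $z$,
\[
\inner{z}{Hz}-\sum_i\frac{(Hk)_i}{k_i}z_i^2=\sum_{\{i,j\}}c_{ij}k_ik_j\big(\nabla(z/k)\big)^2\geq0.
\]
Take $z=ym$ with $y_o=0$. Since $\Lambda\preceq2H$,
\[
\frac{m_b}{6}\sum_i\mu_im_iy_i^2\leq\calE(y)+\inner{z}{\Lambda z}\leq3\,\calE(y).
\]
Moreover, $\inner{\mu}{m}=m_a-\varphi_o=m_a\leq m_b$, and $m_b^2y_b^2\leq\calE(y)$ by~\eqref{eq:green} and Cauchy-Schwarz. Therefore
\[
\calE_F(y)=m_b\sum_i\mu_im_i(y_i-y_b)^2\leq36\,\calE(y)+2m_b^2y_b^2\leq38\,\calE(y).
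\]
By~\eqref{eq:mu}, $\ell(XFX)\leq10\beta$. As $(\sqrt{38}+3\sqrt5)^2<166$, Lemma~\ref{lem:quad} gives $\ell(ZHZ)\geq-1660\beta$.

It remains to account for $Y$ in the identity
\[
\ell(BHB)=\ell(ZHZ)+2\ell(BHY)-\ell(YHY).
\]
Using $HX_b=e_b$, $\varphi_b=0$ and $BH=X(J-\Lambda)$, we compute
\[
YHY=\varphi\varphi^\top+\inner{\varphi}{H\varphi}X_bX_b^\top,\qquad
BHY=\varphi_aX_bX_b^\top-(X\Lambda\varphi)X_b^\top+B_b\varphi^\top.
\]
Since $\ell(X_bX_b^\top)=0$ and $\varphi_o=0$, we get $\ell(YHY)=-\sum_u\lambda_u^*\varphi_u^2\leq0$. Likewise,
\[
\ell(BHY)\geq-\sum_i\lambda_i\varphi_iB^*_{ib}-\sum_u\lambda_u^*B_{ub}\varphi_u\geq-5\beta-16\beta.
\]
The first sum was bounded by $\Lambda\varphi\leq\mu$ and~\eqref{eq:mu}, and the second by~\eqref{eq:pot} and~\eqref{eq:U}. Altogether $\ell(BHB)\geq-1702\beta$, which is~\eqref{eq:any}.

\paragraph{Integration.}
Set $\theta=s/(1+s)$ and $\bar f(\theta)=f(s)$, so that $\bar f'(\theta)=(1+s)^2f'(s)\geq0$. The total weight of $\{a,b\}$ is at least $s$. Thus,~\eqref{eq:heavy} and~\eqref{eq:any} give
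\[
\frac{d}{ds}\big[(1+s)^2f'(s)\big]\geq-\gamma(s)\,(1+s)^2f'(s),\qquad
\gamma(s)=\begin{cases}1702&\text{if }s\leq1,\\56\,s^{-3/2}&\text{if }s>1.\end{cases}
\]
Let $\theta_1=1/(1+T)$, which corresponds to $s=1/T$. Then $\int_0^{1/T}\gamma\leq4000\,\theta_1$. Put $C_0=e^{4000}$ and $Q=1+(C_0-1)\theta_1$. By convexity, $e^{4000\theta_1}\leq Q$. Hence $\bar f'(\theta)\leq Q\bar f'(\theta')$ whenever $0\leq\theta\leq\theta'\leq\theta_1$. Averaging, for $0<\theta_0<\theta_1$,
\[
\frac{\bar f(\theta_0)-\bar f(0)}{\theta_0}\leq Q\,\frac{\bar f(\theta_1)-\bar f(\theta_0)}{\theta_1-\theta_0}.
\]
Choose $\theta_0$ such that $(1-p)Q\theta_0=p(\theta_1-\theta_0)$. The inequality becomes $\bar f(\theta_0)\leq p\bar f(\theta_1)+(1-p)\bar f(0)$. Solving for $\theta_0$ gives $1/\theta_0=1+(T+C_0(1-p))/p$, which corresponds to $s=p/(T+C_0(1-p))$. This proves Lemma~\ref{lem:edge}.

\section{Proof of Theorem~\ref{thm:exp} about the expectation}\label{sec:exp}

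Let $y$ be the minimizer in~\eqref{eq:cond} for $G$, and let $\Gamma$ be its energy in $G_p$, that is, the sum of $(y_i-y_j)^2$ over the edges that are kept. Then
\begin{equation}\label{eq:Gamma}
\cond_{G_p}(u,v)\leq\Gamma,\qquad\E\,\Gamma=p\,\cond_G(u,v).
\end{equation}
This gives the upper bound.

For the lower bound, let $T>0$ and $r=(T+C_0(1-p))/p$. Give each edge of $G$ the weight $1/T$ if it is kept, and 0 otherwise. Weights of parallel edges add up. Now replace these independent random weights by the constant $1/r$, one edge at a time. By Lemma~\ref{lem:edge}, applied conditionally on the other edges, no replacement increases $\E X_{uv}$. Apply the first half of Lemma~\ref{lem:res} to the initial network and the second half to the final one, with $o=v$. Provided $rR<1$, this gives
\begin{equation}\label{eq:master}
\E\big(1+T\dist_{G_p}(u,v)\big)^{-1/2}\geq\Big(1+\frac{r\,\dist_G(u,v)}{1-rR}\Big)^{-1/2}.
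\end{equation}

Observe that $rR=TR/p+\varepsilon^2$. As $T\to0$, the left-hand side tends to the probability that $u$ and $v$ are connected. The right-hand side is at least $\sqrt{1-rR}$, which tends to $\sqrt{1-\varepsilon^2}$. This proves the claim about connectivity.

Now choose $T=\varepsilon(1-\varepsilon)p/R$, so that $rR=\varepsilon$. Then~\eqref{eq:master} becomes
\begin{equation}\label{eq:master2}
\E\big(1+T\dist_{G_p}(u,v)\big)^{-1/2}\geq\Big(1+\frac{T\,\dist_G(u,v)}{p(1-\varepsilon)^2}\Big)^{-1/2}.
\end{equation}
The left-hand side is the expectation of the concave, strictly increasing function $z\mapsto\sqrt{z/(z+T)}$ at $z=\cond_{G_p}(u,v)$. The right-hand side is the value of that function at $(1-\varepsilon)^2p\,\cond_G(u,v)$. Jensen's inequality completes the proof.

For later use, note that the lower bound only required $\dist_G(w,v)\leq R$ for all $w$, with $v$ fixed.

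\section{Proof of Theorem~\ref{thm:fluc} about the fluctuation}

Write $\chi=\cond_{G_p}(u,v)/(p\,\cond_G(u,v))$. By the definition~\eqref{eq:cond}, the vector $y$ above satisfies $(y_i-y_j)^2\leq R\,\cond_G(u,v)$ for all $i,j$. Hence
\[
\operatorname{Var}\Gamma=p(1-p)\sum_{\text{edges }ij}(y_i-y_j)^4\leq p(1-p)R\,\cond_G(u,v)^2\leq\varepsilon^2(\E\,\Gamma)^2.
\]
By~\eqref{eq:Gamma} and Theorem~\ref{thm:exp}, the variable $\Gamma/\E\Gamma-\chi$ is nonnegative with mean at most $2\varepsilon$. Therefore $\E|\chi-1|\leq3\varepsilon$, which is~\eqref{eq:fluc}.

If $u\notin S$, then $\chi<1/2$ for the pair $u,o$. By Markov's inequality, this has probability at most $6\varepsilon$. The bound on $\E|S|$ follows.

For the Kirchhoff index, fix $u\neq v$. Let $\zeta=p\,\dist_{G_p}(u,v)/\dist_G(u,v)$ if both nodes are in $S$, and $\zeta=0$ otherwise. If both are in $S$, the triangle inequality gives $T\dist_{G_p}(u,v)\leq4\varepsilon$, with $T$ as in~\eqref{eq:master2}. For all $z\geq0$,
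\[
\frac{z}{2(1+z)}\leq1-(1+z)^{-1/2}\leq\frac z2.
\]
Subtract both sides of~\eqref{eq:master2} from 1 and apply these two bounds. For $\varepsilon\leq1/10$, we obtain
\[
\E\zeta\leq\frac{1+4\varepsilon}{(1-\varepsilon)^2}\leq1+8\varepsilon.
\]
In the other direction, when both nodes are in $S$ we have $1-\zeta=1-1/\chi\leq|\chi-1|$. Thus $\E(1-\zeta)_+\leq12\varepsilon+3\varepsilon$, and
\[
\E|\zeta-1|=\E(\zeta-1)+2\,\E(1-\zeta)_+\leq38\varepsilon.
\]
The ratio $p\,\Kf_S(G_p)/\Kf(G)$ is the average of the variables $\zeta$ over all pairs, with the deterministic weights $\dist_G(u,v)/\Kf(G)$. It obeys the same bound.

\section{Proof of Theorem~\ref{thm:perc} about percolation}

Take an increasing sequence of finite sets of nodes that contain $u$ and exhaust $G$. Let $G^k$ be obtained by merging all nodes outside the $k$th set into one node $o$ and discarding loops. This is a finite connected graph, possibly with parallel edges. For each node $w$, the conductance $\cond_{G^k}(w,o)$ decreases to $\cond_G(w,\infty)$. In particular, $\dist_{G^k}(w,o)\leq R$ for all nodes $w$ of $G^k$. By the remark closing Section~\ref{sec:exp},
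\[
\E\,\cond_{G^k_p}(u,o)\geq(1-\varepsilon)^2\,p\,\cond_G(u,\infty).
\]
The variables $\cond_{G^k_p}(u,o)$ are bounded by the degree of $u$ and decrease to $\cond_{G_p}(u,\infty)$. Dominated convergence gives the stated inequality.

Consequently, the component of $u$ is infinite and transient with positive probability. The existence of a transient component is unaffected by adding or deleting finitely many edges. By Kolmogorov's zero-one law, it has probability 1. Finally, Assumption~\ref{assu} is equivalent to $p>C_0R/(1+C_0R)$, which gives the bound on $p_c$.

\begin{thebibliography}{99}\small

\bibitem{KR} D.~J. Klein, M.~Randi\'c, Resistance distance, J. Math. Chem. 12 (1993).

\bibitem{BH} P.~Barooah, J.~P. Hespanha, Estimation on graphs from relative measurements, IEEE Control Systems Magazine 27 (2007).

\bibitem{BSAB} N.~Boumal, A.~Singer, P.-A. Absil, V.~D. Blondel, Cram\'er-Rao bounds for synchronization of rotations, Information and Inference 3 (2014).

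\bibitem{BC} N.~Boumal, X.~Cheng, Concentration of the Kirchhoff index for Erd\H{o}s-R\'enyi graphs, arXiv:1307.6398.

\bibitem{GK} G.~Grimmett, H.~Kesten, Random electrical networks on complete graphs, J. London Math. Soc. 30 (1984).

\bibitem{Syl} J.~Sylvester, Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s-R\'enyi random graphs, J. Graph Theory 96 (2021).

\bibitem{SS} D.~A. Spielman, N.~Srivastava, Graph sparsification by effective resistances, SIAM J. Comput. 40 (2011).

\bibitem{Tropp} J.~A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

\bibitem{DGRSY} H.~Duminil-Copin, S.~Goswami, A.~Raoufi, F.~Severo, A.~Yadin, Existence of phase transition for percolation using the Gaussian free field, Duke Math. J. 169 (2020).

\bibitem{EST} P.~Easo, F.~Severo, V.~Tassion, Counting minimal cutsets and $p_c<1$, arXiv:2410.04539.

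\bibitem{GKZ} G.~Grimmett, H.~Kesten, Y.~Zhang, Random walk on the infinite cluster of the percolation model, Probab. Theory Related Fields 96 (1993).

\bibitem{BPP} I.~Benjamini, R.~Pemantle, Y.~Peres, Unpredictable paths and percolation, Ann. Probab. 26 (1998).

\bibitem{Lyons} R.~Lyons, Random walks and percolation on trees, Ann. Probab. 18 (1990).

\bibitem{ABBP} O.~Angel, I.~Benjamini, N.~Berger, Y.~Peres, Transience of percolation clusters on wedges, Electron. J. Probab. 11 (2006).

\bibitem{Hut} T.~Hutchcroft, Transience and anchored isoperimetric dimension of supercritical percolation clusters, Electron. J. Probab. 28 (2023).

\bibitem{BK} T.~H. Berlin, M.~Kac, The spherical model of a ferromagnet, Phys. Rev. 86 (1952).

\bibitem{Knops} H.~J.~F. Knops, Infinite spin dimensionality limit for nontranslationally invariant interactions, J. Math. Phys. 14 (1973).

\bibitem{CF} D.~Cassi, L.~Fabbian, The spherical model on graphs, J. Phys. A 32 (1999).

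\bibitem{AG} M.~Aizenman, G.~Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, J. Stat. Phys. 63 (1991).

\bibitem{CRRST} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, P.~Tiwari, The electrical resistance of a graph captures its commute and cover times, Comput. Complexity 6 (1996).

\bibitem{GZ} C.~Gao, A.~Y. Zhang, Optimal orthogonal group synchronization and rotation group synchronization, arXiv:2109.13491.

\end{thebibliography}

\end{document}
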